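\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Large $\alpha$-Potential Stochastic Differential Games\\ Need Not Have Pure Open-Loop Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$-player stochastic differential games on the real line with independent Brownian noises, quadratic control costs, and smooth state costs whose gradients in a player's own state are bounded. The system of adjoint backward stochastic differential equations (BSDEs) then has a unique solution, which is the only candidate for a pure open-loop Nash equilibrium. We show that the candidate can fail however large the population is. For every $\alpha>0$ we construct non-convex mean field costs, independent of $N$ and of logarithmic growth, such that for all large $N$ the symmetric game has no pure open-loop Nash equilibrium from any initial state. This holds for unrestricted controls and for controls bounded by a fixed large constant, and in the second case the game is an $\alpha$-potential game. The reason is that the population can amplify the influence of one player from order $1/N$ to order one. In the other direction, for weakly interacting players with a common cost function and no convexity, monotonicity or potential structure, the regrets of all players at the candidate sum to $\mathcal O(\sqrt{\log N})$, provided the initial states occupy a bounded number of unit intervals.
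\end{abstract}

\tableofcontents

\section{Introduction}\label{sect1}

Non-cooperative game theory begins with the existence theorem of Nash \cite{Nash}. Its versions for pure strategies, such as \cite{Rosen}, ask that each player's cost be convex in her own strategy. In dynamic models this often fails, for instance when an agent chooses between two targets.

Two features are expected to make up for the lack of convexity. One is noise: a single agent who controls the drift of a Brownian motion at quadratic cost has an optimal feedback for any smooth Lipschitz state cost. The other is a large population, in which every agent faces such a problem in an environment that she hardly affects. This paper shows that the two together do not guarantee an open-loop Nash equilibrium (NE). Throughout, equilibria are in pure strategies.

\paragraph{$\alpha$-potential games.}
In the potential games of Monderer and Shapley \cite{MS}, any minimizer of one function is an NE, and convexity plays no role. The $\alpha$-potential games of \cite{GLMSW,GLZ1} allow an error $\alpha$, and minimizers are then $\alpha$-NE. Guo, Li and Zhang \cite{GLZ2} estimate $\alpha$ for open-loop stochastic differential games through the adjoint BSDEs of the players. They do not assume convex costs, and they obtain $\alpha=\mathcal O(1/N)$ for a class of mean field interactions. Closed-loop controls are treated in \cite{LZ}, and the large population limit in \cite{GWZ}. For $\alpha>0$ this theory produces approximate equilibria only. It does not say whether exact ones exist.

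\paragraph{From $\alpha$-NE to exact NE.}
An open-loop NE must solve the forward-backward system formed by the states and the adjoint BSDEs. With non-degenerate noise and bounded Lipschitz gradients, this system has exactly one solution on any horizon \cite{MPY,Del}. The solution is an NE if each player's problem is convex \cite{CD}, as it is under the displacement monotonicity conditions used in \cite{JT,CJR,CZ}. For two players, solving the system is not sufficient, as the linear-quadratic theory already shows \cite{SY}.

For many weakly interacting players the situation is less clear. The recent paper \cite{Sel} points out that the candidate is hard to verify without convexity, and that work on the convergence of open-loop equilibria typically assumes that they exist. See \cite{Fis,Lac,LT} for that convergence problem, and \cite{CD,DT} for approximate equilibria built from the mean field game. We know of no earlier example of non-existence for large $N$ with mean field interaction, non-degenerate idiosyncratic noise and bounded gradients.

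\paragraph{Our results.}
We work with the dynamics $\dd X_{t,i}=u_{t,i}\dd t+\dd W^i_t$ on $\R$ and the control cost $\frac12u^2$.

Theorem \ref{the1} gives one pair of smooth mean field costs for which the $N$-player game has no NE, for every large $N$ and every initial state. The costs depend on thirteen averages of the population. They grow at most logarithmically, and their gradients in the player's own state are bounded together with all their derivatives. On bounded control sets the game can be made $\alpha$-potential for any prescribed $\alpha>0$; the smoothness bounds then depend on $\alpha$. From suitable initial states, one player gains at least $1$ by deviating from the solution of the BSDE system.

Theorem \ref{the2} shows that few players can have such a gain. Consider any weakly interacting game in which the players share a cost function, and suppose that the initial states occupy a bounded number of unit intervals. Then the gains of all $N$ players add up to $\mathcal O(\sqrt{\log N})$. If moreover the costs are symmetric and the initial states exchangeable, the BSDE system yields an $\alpha$-NE with $\alpha=\mathcal O(\sqrt{\log N}/N)$, without any potential structure.

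\paragraph{Our approach.}
Noise smooths a player's problem as long as her environment does not follow her own Brownian motion. We therefore build a population that does follow it. The difficulty is that she moves an empirical average by $1/N$, while the average fluctuates by $N^{-1/2}$. A feedback loop of gain close to one magnifies her contribution, but it magnifies the fluctuations just as much.

We get past this by using that the controls are conditional expectations. Her contribution is multiplied by a fluctuation that will be revealed only later. The product is magnified and then multiplied by the same fluctuation again. Seen from an earlier time, the noise in the result has almost zero conditional mean, while her contribution survives. Two such steps lift it above $N^{-1/2}$, and a last loop brings it to order one. Her cost then makes her want to be elsewhere than the population predicts, which no open-loop control achieves.

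Modulating and demodulating a weak signal is the principle of lock-in detection \cite{Dicke}. The reduction of a game to a BSDE for its empirical mean is in the spirit of \cite{DF}. The proof of Theorem \ref{the2} uses an auxiliary player with independent noise, as in the interpretation of the master equation \cite{CDLL}, together with the classical idea that few independent agents can be pivotal for one outcome \cite{FLP,AS}.

\paragraph{Organization.}
Section \ref{sect2} sets up the game and the BSDE tools. Section \ref{sect3} defines the costs and represents the population averages. Section \ref{sect4} states the two theorems, and Section \ref{sect5} proves the main results. The technical lemmas are proved in Appendix \ref{APP}.

\section{Mathematical Set-up and Preliminaries}\label{sect2}

\paragraph{Notation.}
The horizon is $T=1$, and $I_N=\{1,\dots,N\}$ with $N\ge2$. The filtered space $(\Omega,\F,\mathbb F,\PP)$ satisfies the usual conditions, $\F=\F_T$, and $(W^1,\dots,W^N)$ is a standard $\mathbb F$-Brownian motion. The filtration may be larger than the Brownian one, so public randomization is allowed. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\HH$ consists of the progressively measurable real processes with $\|u\|_{\HH}^2=\E\int_0^Tu_t^2\dd t<\infty$. A function is in $C_b^\infty$ if it is smooth and bounded and all its derivatives are bounded.

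\paragraph{Mathematical setup and assumptions.}
Player $i$ chooses an open-loop control $u_i\in\mathcal A_i\subset\HH$. Her state and cost are
\begin{align}
X_{t,i}&=X_{0,i}+\int_0^tu_{r,i}\,\dd r+W^i_t,\label{sde}\\
V_i(\uu)&=\E\Big[\int_0^T\Big(\tfrac12u_{t,i}^2+f(t,X_{t,i},\X_t)\Big)\dd t+g(X_{T,i},\X_T)\Big].\label{cost}
\end{align}
The initial state $\X_0$ is $\F_0$-measurable and square integrable. For $y\in\R^N$ put $F_i(t,y)=f(t,y_i,y)$ and $G_i(y)=g(y_i,y)$.

\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Regularity]} The functions $f(t,x,y)$ and $g(x,y)$ are smooth and of at most linear growth. The functions $\partial_xf$, $\partial_xg$, $\partial_{y_i}F_i$ and $\partial_{y_i}G_i$ are in $C_b^\infty$. We set $M=\max_i(\sup|\partial_{y_i}F_i|+\sup|\partial_{y_i}G_i|)$.
\item[\textbf{(A2)}] \textbf{[Weak interaction]} There is $L$ such that for $\varphi=f,g$, $i\in I_N$ and $1\le k\le5$,
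\[
|\partial_x^k\varphi|\le L,\qquad|\partial_{y_i}\partial_x\varphi|\le\frac LN,\qquad|\partial_{y_i}\varphi|\le\frac LN\ \text{ on }\{x=y_i\}.
\]
\item[\textbf{(A3)}] \textbf{[Controls]} Each $\mathcal A_i$ is convex and contains all controls bounded by $M+4$.
\end{enumerate}

\begin{definition}
The costs are of mean field type if
\[
f(t,x,y)=\bar f(t,x,m(y)),\quad g(x,y)=\bar g(x,m(y)),\quad m(y)=\frac1N\sum_{i=1}^N\psi(y_i),
\]
where $\psi:\R\to\R^r$, $\bar f$ and $\bar g$ are smooth and independent of $N$, and $\psi',\partial_x\bar f,\partial_x\bar g\in C_b^\infty$.
\end{definition}

\paragraph{$\alpha$-potential games and $\alpha$-Nash equilibrium.}
The regret of player $i$ is
\[
\Reg_i(\uu)=V_i(\uu)-\inf_{a\in\mathcal A_i}V_i(a,u_{-i}).
\]
A profile is an $\alpha$-NE if all regrets are at most $\alpha$, and an NE if they all vanish. Following \cite{GLZ1}, the game is an $\alpha$-potential game if there is a function $\Phi$ of the profile such that a unilateral deviation of any player $i$ changes $V_i-\Phi$ by at most $\alpha$.

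\paragraph{Basics of the adjoint BSDE.}
The adjoint process of player $i$ is
\begin{equation}\label{adj}
P_{t,i}=\E_t\Big[\partial_{y_i}G_i(\X_T)+\int_t^T\partial_{y_i}F_i(r,\X_r)\dd r\Big].
\end{equation}
We call a profile \emph{stationary} if $u_i=-P_i$ for all $i$. Its controls are bounded by $M$. The following is the classical parabolic result behind the four step scheme.

\begin{proposition}[\cite{LSU,MPY,Del}]\label{pde}
Let $H:[0,T]\times\R^d\to\R^d$ and $H_T:\R^d\to\R^d$ be in $C_b^\infty$. Then
\[
\partial_t\theta+\tfrac12\Delta\theta-(\theta\cdot\nabla)\theta+H=0,\qquad\theta(T,\cdot)=H_T,
\]
has a unique solution $\theta\in C_b^\infty$.
\end{proposition}

From now on $\theta$ is the solution for $d=N$, $H=(\partial_{y_i}F_i)_i$ and $H_T=(\partial_{y_i}G_i)_i$.

\begin{lemma}\label{l1}
Assume (A1) and (A3). There is exactly one stationary profile, and it satisfies $\uu_t=-\theta(t,\X_t)$. Every NE is stationary.
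\end{lemma}

The linear BSDEs that we meet are solved by a simple calculus. Fix $s\in[0,T)$. For $\rho\in C^1([0,T])$ and an integrable random variable $h$, let
\[
\K[\rho]h=\rho(T)h-\int_s^T\rho'(t)\,\E_th\,\dd t.
\]
Informally, $\K[\rho]$ multiplies by $\rho(t)$ the part of $h$ that is revealed at time $t$.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(a)] $\K[\rho]\K[\tilde\rho]=\K[\rho\tilde\rho]$, and $\K[1]$ is the identity.
\item[(b)] $\|\K[\rho]h\|_2\le\max|\rho|\,\|h\|_2$.
\item[(c)] $\|\K[\rho]h\|_p\le(|\rho(T)|+\int_s^T|\rho'|)\|h\|_p$ for $p\ge1$. If $\rho'=0$ on $[s,\tau]$, this also holds for conditional $L^p$ norms given $\F_\tau$, and $\K[\rho]$ commutes with multiplication by bounded $\F_\tau$-measurable variables.
\item[(d)] $\K[\rho]\int_s^Tk\,\dd B=\int_s^T\rho k\,\dd B$ for an $\mathbb F$-Brownian motion $B$ and deterministic continuous $k$.
\end{enumerate}
\end{lemma}

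\section{BSDE Representation of the Population Averages}\label{sect3}

\subsection{The costs}\label{sect31}

The construction has two parameters. The first, $\eta\in(0,1/16)$, will be an absolute constant. The second, $\varepsilon\in(0,1)$, is chosen small after $\eta$. Fix two functions in $C_b^\infty(\R)$:
\begin{itemize}
\item $\sigma$, with $\sigma(z)=z$ on $[-1,1]$, $|\sigma|\le2$ and $0\le\sigma'\le1$. We put $\sigma_\varepsilon(z)=\varepsilon\sigma(z/\varepsilon)$.
\item $\kappa$, with $0\le\kappa\le1$, $\kappa=1$ on $[-1,1]$, $\kappa=0$ outside $[-2,2]$ and $|\kappa'|\le2$.
\end{itemize}

\paragraph{Time windows.}
Let $t_k=1-k\eta$. Choose smooth $\chi_1,\dots,\chi_5:[0,1]\to[0,1]$ as in the table, each monotone on either side of the set where it equals one.
\[
\begin{array}{c|c|c}
&\text{equals $1$ exactly on}&\text{vanishes outside}\\\hline
\chi_1=\chi_2&[t_3,t_2]&[t_4,t_1]\\
\chi_3=\chi_4&[t_6,t_5]&[t_7,t_4]\\
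\chi_5&[0,t_8]&[0,t_7]
\end{array}
\]

\paragraph{Sites.}
A player's role will be determined by her position. For each integer $b\ge20+1/\varepsilon$ let
\[
n_b=\lfloor(b-1)/10\rfloor,\qquad\delta_b=n_b^{-3/7},\qquad c_{b,k}=e^b+10kb\quad(0\le k\le11),
\]
and $\kappa_{b,k}(x)=\kappa((x-c_{b,k})/b)$. Note that $b/n_b\le20$. With sums over all such $b$, define
\begin{align*}
\phi_k(x)&=\sum_b(x-c_{b,k})\kappa_{b,k}(x),&
\psi_k(x)&=\sum_b\frac b{n_b}(x-c_{b,k})\kappa_{b,k}(x)\quad(1\le k\le10),\\
\beta(x)&=\sum_b\kappa_{b,0}(x),&
\psi_0(x)&=\frac{\varepsilon\sin x}{100}\sum_b\frac b{n_b}\kappa_{b,0}(x),\\
\psi_{11}(x)&=\sum_b\kappa\Big(\frac{x-c_{b,0}}{2b}\Big),&
\psi_{12}(x)&=\sum_b\delta_b\,\kappa\Big(\frac{x-c_{b,0}}{200b}\Big).
\end{align*}
The $b$-th terms are supported in the block $[e^b-400b,e^b+400b]$, and the blocks are disjoint. The $N$-player game will use only the block $b=N$. Let $\psi=(\psi_0,\dots,\psi_{12})$, with averages $m=(m_0,\dots,m_{12})$.

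\paragraph{Running and terminal costs.}
Define the following functions of $m$:
\begin{equation}\label{Xi}
\begin{aligned}
\Xi_1&=\sigma_\varepsilon(m_6),&\Xi_2&=\sigma_\varepsilon\big(m_7+\Xi_1\sigma(m_0)\big),\\
\Xi_3&=\sigma_\varepsilon(m_8),&\Xi_4&=\sigma_\varepsilon\big(m_9+\Xi_1\Xi_2\Xi_3\big),\\
&&\Xi_5&=\sigma_\varepsilon\big(m_{10}+\eta^{-2}\Xi_3\Xi_4\big).
\end{aligned}
\end{equation}
The costs are
\begin{align}
\bar f(t,x,m)&=\frac{1-\sigma(m_{12})}2\sum_{j=1}^5\chi_j'''(t)\,\phi_{5+j}(x)\,\sigma_{3\varepsilon}(m_j),\label{f}\\
\bar g(x,m)&=\bar g_0(x,m)-\sum_{j=1}^5\phi_j(x)\,\Xi_j(m),\label{g}\\
\bar g_0(x,m)&=-4\beta(x)\,\kappa(m_{11}/\varepsilon^2)\,\big(\sin x-\sigma(100m_{10}/\varepsilon)\big)^2.\label{g0}
\end{align}
They are of mean field type, and $|\bar f|+|\bar g|+|\psi|\le C\log(2+|x|)$.

Each summand of $\bar f$ and $\bar g$ has a factor $\phi_k(x)$ or $\beta(x)$. It involves only averages $m_l$ for which $\psi_l'$ vanishes on the support of that factor. Hence, summand by summand,
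\begin{equation}\label{self}
\partial_{y_i}F_i(t,y)=\partial_x\bar f(t,y_i,m(y)),\qquad\partial_{y_i}G_i(y)=\partial_x\bar g(y_i,m(y)).
\end{equation}
So (A1) and (A2) hold, with $L$ independent of $N$. Moreover
\begin{equation}\label{small}
|\partial_x\bar g_0|\le60,\qquad\sup|\partial_x\bar f|+\sup|\partial_x(\bar g-\bar g_0)|\le C_\eta\varepsilon,
\end{equation}
where $C_\eta$ does not depend on $\varepsilon$. We always take $C_\eta\varepsilon\le1$, so that $M\le61$.

\subsection{The averages along the stationary profile}\label{sect32}

Let $N$ be large, $n=n_N$ and $\delta=\delta_N$. Choose disjoint groups $\mathcal C_1,\dots,\mathcal C_{10}\subset I_N\setminus\{1\}$ of $n$ players each. The configuration $\mathbf c^N\in\R^N$ puts player $1$ at $c_{N,0}$, the group $\mathcal C_k$ at $c_{N,k}$, and the remaining players at $c_{N,11}$. Let $\uu$ be the stationary profile and assume:

\begin{enumerate}
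\item[\textbf{(H)}] For some $s\in\{0,\frac12\}$ there is $A\in\F_s$ with $\PP(A)>0$ on which $\max_i|X_{s,i}-c^N_i|\le e^{-N}$.
\end{enumerate}

Under (H) we work on $[s,T]$ with the measure $\PP(\cdot\,|A)$. The increments of $W$ after $s$ are still Brownian, and \eqref{adj} still holds for $t\ge s$. Two conventions will be used. We write $U=O(a_N)$ if $\|U\|_p\le C_pa_N$ for every finite $p$. We write $U\approx U'$ if $\|U-U'\|_2\le C_kN^{-k}$ for every $k$. The constants, and the meaning of ``$N$ large'', depend on the costs. They do not depend on $t$, $i$, $s$, $A$, the filtration or the initial state.

Introduce the independent Brownian motions $B^k_t=n^{-1/2}\sum_{i\in\mathcal C_k}(W^i_t-W^i_s)$. For $1\le j\le5$ put
\[
\xi_j=\Xi_j(m(\X_T)),\qquad\ell_j=(1-\delta)\chi_j,\qquad Z^j_t=B^{5+j}_t-\frac12\int_s^t\ell_j'\,\dd B^j.
\]
The groups $\mathcal C_j$ and $\mathcal C_{5+j}$ form a feedback loop, and $\ell_j$ is its gain.

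\begin{proposition}\label{pro1}
Under (H), for $1\le j\le5$,
\[
m_{5+j}(\X_T)\approx\K[\ell_j]\xi_j+n^{-1/2}Z^j_T.
\]
\end{proposition}

Solving the loop leads to the functions
\[
\rho_j=\frac{\delta}{1-\ell_j}\in[\delta,1].
\]
They equal $\delta$ where $\chi_j=0$, and they converge pointwise to the indicator of $\{\chi_j=1\}$ as $N\to\infty$. Also $\rho_j(T)+\int|\rho_j'|\le2$, and this quantity equals $1$ for $j=5$. Define Gaussian variables and linear operators by
\begin{equation}\label{Lambda}
\zeta_j=\int_s^T\rho_j\,\dd Z^j,\qquad\J_jh=\zeta_j\,\K[\rho_j](\zeta_jh),\qquad\Lambda=\eta^{-2}\,\K[\rho_5]\,\J_3\J_1.
\end{equation}
The operators $\J_1$ and $\J_3$ are the two steps of modulation and demodulation.

\begin{lemma}\label{l3}
For $N$ large the following hold.
\begin{enumerate}
\item[(a)] If $|h|\le1$, then $|\Lambda h|\le48+O(\delta)$.
\item[(b)] $\|\Lambda h\|_2\le C_0\|h\|_{10}$, where $C_0$ is an absolute constant.
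\item[(c)] $\Lambda h=h\,\Lambda1$ for bounded $\F_{t_8}$-measurable $h$, and $\|\Lambda1-1\|_2\to0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

Player $1$ enters the costs of the others with weight $1/N$. Nevertheless, the mean position of a tenth of the population follows her.

\begin{proposition}\label{pro2}
There is an absolute constant $C_*$ such that under (H), for $N$ large,
\[
\Big\|\frac{100}{\varepsilon}\,m_{10}(\X_T)-\sin X_{T,1}\Big\|_2\le C_*\sqrt\eta.
\]
\end{proposition}

\section{Non-Existence of Equilibria and Estimation of the Regret}\label{sect4}

\begin{theorem}\label{the1}
For every $\alpha_0>0$ there are costs of mean field type and constants $L,N_0$ with the following properties. The costs have $r=13$ and satisfy $|\bar f|+|\bar g|+|\psi|\le L\log(2+|x|)$. For every $N\ge N_0$, (A1) and (A2) hold with $M\le61$, and for any control sets satisfying (A3):
\begin{enumerate}
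\item[(i)] For every initial state, the game \eqref{sde}--\eqref{cost} has no Nash equilibrium.
\item[(ii)] There is a deterministic initial state, with at most twelve distinct coordinates, from which the stationary profile has $\Reg_1\ge1$.
\item[(iii)] For every initial state there is a function $\Phi$ such that for all $i$, $a$, $a'$ and $u_{-i}$,
\[
\big|(V_i-\Phi)(a',u_{-i})-(V_i-\Phi)(a,u_{-i})\big|\le\alpha_0\|a'-a\|_{\HH}.
\]
In particular, if $\mathcal A_i$ is the set of controls bounded by $65$, the game is an $\alpha$-potential game with $\alpha=130\alpha_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If only the block $b=N$ is kept in Section \ref{sect31}, the proof is unchanged. The costs then depend on $N$, but they are bounded with bounded derivatives, and (A2) holds with the same $L$. These games satisfy the standing assumptions of \cite{GLZ2}. So in that framework an $\alpha$-NE cannot in general be improved to an NE.
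\end{remark}

\begin{remark}
From a typical initial state, the deviation behind (i) takes place on a very rare event and gains very little. Limit theorems stated for approximate equilibria, such as those of \cite{Fis,Lac}, are therefore not emptied by the example. What fails is the assumption that exact equilibria exist.
\end{remark}

The second theorem concerns arbitrary costs. Let $D$ be the number of intervals $[l,l+1)$, $l\in\mathbb Z$, that contain some $X_{0,i}$.

\begin{theorem}\label{the2}
Assume (A1)--(A3) and let $\uu$ be the stationary profile. There is a constant $C$, depending only on $L$, such that
\[
\sum_{i=1}^N\Reg_i(\uu)\le C\,\E[D]\sqrt{\log N}.
\]
If in addition $f$ and $g$ are symmetric in $y$ and $\X_0$ is exchangeable, then $\uu$ is an $\alpha$-NE with $\alpha=C\,\E[D]\sqrt{\log N}/N$.
\end{theorem}

By Theorem \ref{the1}(ii), the dependence on $N$ in the first bound is optimal up to the factor $\sqrt{\log N}$. The same example shows that exchangeability cannot be dropped from the second bound.

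\section{Proof of Main Results}\label{sect5}

\paragraph{Proof of Proposition \ref{pro1}.}
Let $\Omega_N$ be the event that, for all $t\in[s,T]$, $i$ and $k$,
\[
|W^i_t-W^i_s|\le N/2\quad\text{and}\quad n^{-1/2}|B^k_t|\le\varepsilon.
\]
Its complement has probability smaller than any power of $1/N$ as $N\to\infty$. Hence $U\approx0$ whenever $U$ is bounded in $L^4$ and vanishes on $\Omega_N$. The averages $m(\X_t)$ are bounded in $L^4$, because $\psi$ is Lipschitz, $m(\mathbf c^N)$ is bounded and the controls are bounded.

For $N$ large, on $\Omega_N$ every player stays within distance $N-2$ of her site. Therefore, on $\Omega_N$,
\begin{equation}\label{read}
\begin{gathered}
m_k(\X_t)=\frac1n\sum_{i\in\mathcal C_k}(X_{t,i}-c_{N,k})\quad(1\le k\le10),\\
m_0(\X_t)=\frac{\varepsilon\sin X_{t,1}}{100\,n},\qquad m_{11}(\X_t)=\frac1N,\qquad m_{12}(\X_t)=\delta.
\end{gathered}
\end{equation}

Let $j\le5$ and $i\in\mathcal C_j$. By \eqref{self}, on $\Omega_N$ we have $\partial_{y_i}F_i=0$ and $\partial_{y_i}G_i=-\xi_j$. So $u_{t,i}\approx\E_t\xi_j$, and
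\[
m_j(\X_t)\approx Y_t:=\int_s^t\E_r\xi_j\,\dd r+n^{-1/2}B^j_t.
\]
Since $|\xi_j|\le2\varepsilon$, we have $|Y_t|\le3\varepsilon$ on $\Omega_N$. Thus $\sigma_{3\varepsilon}(m_j(\X_t))\approx Y_t$.

Now let $i\in\mathcal C_{5+j}$. On $\Omega_N$ we have $\partial_{y_i}G_i=0$ and $\partial_{y_i}F_i=\frac12\ell_j'''\sigma_{3\varepsilon}(m_j)$. For $r\ge t$, $\E_tY_r=Y_t+(r-t)\E_t\xi_j$. Since $\ell_j$ vanishes near $T$,
\[
u_{t,i}\approx-\frac12\int_t^T\ell_j'''(r)\,\E_tY_r\,\dd r=\frac12\ell_j''(t)Y_t-\frac12\ell_j'(t)\,\E_t\xi_j.
\]
As $Y_s=0$, integration by parts gives $\int_s^T\ell_j''Y\dd t=-\int_s^T\ell_j'\,\dd Y$. Hence
\[
m_{5+j}(\X_T)\approx-\int_s^T\ell_j'(t)\,\E_t\xi_j\,\dd t+n^{-1/2}\Big(B^{5+j}_T-\frac12\int_s^T\ell_j'\,\dd B^j\Big),
\]
which is the claim.\hfill$\Box$

\paragraph{Proof of Proposition \ref{pro2}.}
Put $\lambda=n^{-1/14}$, so that $\delta=\lambda^6$ and $n^{-1/2}=\lambda^7$. Let $S=\frac\varepsilon{100}\sin X_{T,1}$. For $z\in\R^5$ define
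\[
h_1=h_3=0,\qquad h_2(z)=\lambda^{14}Sz_1,\qquad h_4(z)=z_1z_2z_3,\qquad h_5(z)=\eta^{-2}z_3z_4.
\]
Each $h_j$ depends only on the $z_k$ with $k<j$. By \eqref{Xi}, \eqref{read} and Proposition \ref{pro1},
\begin{equation}\label{nonlin}
\xi_j\approx\sigma_\varepsilon\big(\K[\ell_j]\xi_j+\lambda^7Z^j_T+h_j(\xi)\big).
\end{equation}

\emph{Step 1: the system without $\sigma_\varepsilon$.}
Keeping the same $S$, define recursively
\[
\hat\xi_j=\lambda\zeta_j+\delta^{-1}\K[\rho_j]\,h_j(\hat\xi).
\]
By Lemma \ref{l2}(a) and (d),
\begin{equation}\label{lin}
\hat\xi_j=\K[\ell_j]\hat\xi_j+\lambda^7Z^j_T+h_j(\hat\xi).
\end{equation}
We use two facts to compute these variables. First, if $\chi_j=0$ on $[\tau,T]$, then $\delta^{-1}\K[\rho_j]h-h=-\delta^{-1}\int_s^\tau\rho_j'\E_th\,\dd t$. Hence
\begin{equation}\label{late}
\|\delta^{-1}\K[\rho_j]h-h\|_p\le2\delta^{-1}\|\E_\tau h\|_p.
\end{equation}
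Second, the $\zeta_j$ are $O(1)$ and conditionally independent given any $\F_t$, and
\begin{equation}\label{early}
\E_{t_4}\zeta_1,\ \E_{t_4}\zeta_2,\ \E_{t_7}\zeta_3,\ \E_{t_7}\zeta_4=O(\delta).
\end{equation}

We have $\hat\xi_1=\lambda\zeta_1$, $\hat\xi_3=\lambda\zeta_3$ and
\[
\hat\xi_2=\lambda\zeta_2+\lambda^9\K[\rho_1](\zeta_1S),\qquad h_4(\hat\xi)=\lambda^3\zeta_1\zeta_2\zeta_3+\lambda^{11}\zeta_3\J_1S.
\]
By \eqref{early}, $\E_{t_4}[\zeta_1\zeta_2\zeta_3]=O(\delta^2)$. So \eqref{late} with $\tau=t_4$ gives
\[
\hat\xi_4=\lambda\zeta_4+\lambda^3\zeta_1\zeta_2\zeta_3+O(\lambda^3\delta)+\lambda^5\K[\rho_3](\zeta_3\J_1S).
\]
Therefore $\hat\xi_3\hat\xi_4=U+\delta\,\J_3\J_1S$, where
\[
U=\lambda^2\zeta_3\zeta_4+\lambda^4\zeta_1\zeta_2\zeta_3^2+O(\lambda^4\delta).
\]
Here $U=O(\lambda^2)$, and $\E_{t_7}U=O(\lambda^4\delta)$ by \eqref{early}. So \eqref{late} with $\tau=t_7$ gives $\delta^{-1}\K[\rho_5]U=O(\lambda^2)$. In summary,
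\begin{equation}\label{sum}
\hat\xi_j=O(\lambda)\ \ (j\le4),\qquad h_5(\hat\xi)=O(\lambda^2),\qquad\hat\xi_5=\Lambda S+O(\lambda).
\end{equation}

\emph{Step 2: $\xi_j\approx\hat\xi_j$.}
Lemma \ref{l3}(a) gives $|\Lambda S|\le\varepsilon/2+O(\delta)$. By \eqref{sum} and Markov's inequality, the event $\{\max_j|\hat\xi_j|>\varepsilon\}$ has probability at most $C_p\lambda^p$ for every $p$. Hence $\sigma_\varepsilon(\hat\xi_j)\approx\hat\xi_j$.

Suppose that $\xi_k\approx\hat\xi_k$ for $k<j$. Outside that event all the variables are bounded by $2\varepsilon$, so $h_j(\xi)\approx h_j(\hat\xi)$. Apply $\sigma_\varepsilon$ to \eqref{lin} and subtract the result from \eqref{nonlin}. Since $\sigma_\varepsilon$ is $1$-Lipschitz, Lemma \ref{l2}(b) yields
\[
\|\xi_j-\hat\xi_j\|_2\le(1-\delta)\|\xi_j-\hat\xi_j\|_2+C_kN^{-k}\quad\text{for every }k.
\]
As $\delta^{-1}\le N$, we get $\xi_j\approx\hat\xi_j$. By induction this holds for all $j$.

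\emph{Step 3: conclusion.}
By Proposition \ref{pro1}, Step 2, \eqref{lin} and \eqref{sum},
\[
m_{10}(\X_T)\approx\hat\xi_5-h_5(\hat\xi)=\frac\varepsilon{100}\Lambda(\sin X_{T,1})+O(\lambda).
\]
Let $\bar S=\sin X_{t_8,1}$. Since $|u_1|\le61$, we have $\|\sin X_{T,1}-\bar S\|_{10}\le C_1\sqrt\eta$ with $C_1$ absolute. By Lemma \ref{l3}(b) and (c),
\[
\|\Lambda(\sin X_{T,1})-\sin X_{T,1}\|_2\le(C_0+1)C_1\sqrt\eta+\|\Lambda1-1\|_2.
\]
The proposition follows with $C_*=(C_0+1)C_1+1$.\hfill$\Box$

\paragraph{Proof of Theorem \ref{the1}.}
Fix $\eta$ with $C_*\sqrt\eta\le1/20$ and take the costs \eqref{f}--\eqref{g0}. The parameter $\varepsilon$ is fixed in the proof of (iii), and $N_0$ is chosen after it. Regularity and growth were checked in Section \ref{sect31}.

\emph{A profitable deviation.}
Let $\uu$ be the stationary profile and assume (H). By (A3), player $1$ may use the controls
\[
a^\pm_t=u_{t,1}\pm\pi\,\mathbf 1_A\,\mathbf 1_{[1/2,1]}(t).
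\]
On $A$ they shift $X_{T,1}$ by $\pm\pi/2$, and they leave the other states unchanged. On $A$, the two changes in her control cost add up to $\pi^2/2$.

On $A\cap\Omega_N$ she stays within distance $N$ of $c_{N,0}$ under both deviations. Her running state cost is then zero. For $N\ge\varepsilon^{-2}$ her terminal cost at position $x$ is $-4(\sin x-z)^2$, where $z=\sigma(100m_{10}(\X_T)/\varepsilon)$ is not affected by her deviation. With $x=X_{T,1}$, the two changes in her terminal cost add up to
\[
-4\big[(\cos x-z)^2+(\cos x+z)^2-2(\sin x-z)^2\big]=-8-16\sin x\,(z-\sin x).
\]
Outside $\Omega_N$ each change in her state costs is at most $M\pi/2$. The map $\sigma$ is $1$-Lipschitz and fixes $[-1,1]$, so Proposition \ref{pro2} gives $\E[\,|z-\sin X_{T,1}|\,|A]\le1/20$. For $N$ large we obtain
\[
V_1(a^+,u_{-1})+V_1(a^-,u_{-1})-2V_1(\uu)\le\Big(\frac{\pi^2}2-8+\frac{16}{20}+o(1)\Big)\PP(A)\le-2\,\PP(A).
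\]
Therefore
\begin{equation}\label{gain}
\Reg_1(\uu)\ge\PP(A).
\end{equation}

\emph{Proof of (ii).} Take $\X_0=\mathbf c^N$, $s=0$ and $A=\Omega$ in \eqref{gain}.

\emph{Proof of (i).} Let $\X_0$ be arbitrary. The stationary controls are bounded. By Girsanov's theorem, $\X-\X_0$ is an $\mathbb F$-Brownian motion under an equivalent measure. So $\X_{1/2}$ lies in any non-empty open set with positive probability, and (H) holds with $s=1/2$. By \eqref{gain} the stationary profile is not an NE. By Lemma \ref{l1} there is no other candidate.

\emph{Proof of (iii).} Let
\[
\Phi(\uu)=\sum_{l=1}^N\E\Big[\frac12\int_0^Tu_{t,l}^2\,\dd t+\bar g_0\big(X_{T,l},m(\X_T)\big)\Big].
\]
Up to terms that do not involve $u_i$, the difference $V_i-\Phi$ is the expected cost with running part $F_i$ and terminal part
\[
(\bar g-\bar g_0)(y_i,m(y))-\sum_{l\ne i}\bar g_0(y_l,m(y)).
\]
By \eqref{self} and \eqref{small}, the $y_i$-derivatives of $F_i$ and of the first term are at most $C_\eta\varepsilon$. For the sum, note that $\frac1N\sum_l\beta(y_l)\le m_{11}$ and $|\psi_{11}'|\le\varepsilon$. Its $y_i$-derivative is thus bounded by
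\[
C\,m_{11}\mathbf 1_{\{m_{11}\le2\varepsilon^2\}}\Big(\frac{|\psi_{10}'(y_i)|}\varepsilon+\frac{|\psi_{11}'(y_i)|}{\varepsilon^2}\Big)\le C'\varepsilon,
\]
with $C,C'$ absolute. Passing from $a$ to $a'$ moves $X_{t,i}$ by at most $\int_0^T|a'-a|\dd r$. So (iii) holds once $\varepsilon$ is small enough.\hfill$\Box$

\paragraph{Proof of Theorem \ref{the2}.}
Here $C$ depends only on $L$. By (A2), $M\le4L$. The process $\X$ has generator $\mathcal L=\frac12\Delta_y-\theta\cdot\nabla_y$.

\emph{Step 1: an auxiliary player.}
Let $w(t,x,y)\in C_b^\infty$ solve
\begin{equation}\label{w}
\partial_tw+\mathcal Lw+\tfrac12\partial_x^2w-w\,\partial_xw+\partial_xf=0,\qquad w(T,\cdot)=\partial_xg.
\end{equation}
It exists and is unique by Proposition \ref{pde} in dimension $N+1$, applied to the pair $(\theta,w)$; by uniqueness, the first $N$ components do not depend on $x$. It is the adjoint field of an extra player who has her own noise and influences nobody.

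We claim that $|\partial_x^kw|\le C$ for $0\le k\le4$. For $k=0$ this is the maximum principle. The transition operator of $\mathcal L+\frac12\partial_x^2$ is the product of a Markov operator in $y$ and the heat kernel in $x$. So Duhamel's formula gives
\[
\sup|\partial_x^kw(t)|\le2L+C\int_t^T(r-t)^{-1/2}\sup|\partial_x^k(w^2)(r)|\,\dd r.
\]
Once the lower derivatives are bounded, $|\partial_x^k(w^2)|\le C(1+|\partial_x^kw|)$. The claim follows by induction from the singular Gronwall inequality.

\emph{Step 2: the total influence is small.}
Let $R=8L$ and
\[
\Gamma_{t,i}=\sup_{|x-X_{t,i}|\le R}|\partial_x\partial_{y_i}w(t,x,\X_t)|.
\]
Fix $x$ and $k\in\{1,2\}$. By \eqref{w} and Step 1, the It\^o process $\partial_x^kw(t,x,\X_t)$ and its drift are bounded by $C$. Hence, for every stopping time $\tau\le T$,
\begin{equation}\label{energy}
\E_\tau\int_\tau^T\sum_{i=1}^N|\partial_x^k\partial_{y_i}w(t,x,\X_t)|^2\,\dd t\le C.
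\end{equation}
Let $\tau_l$ be the first time at which some player is within distance $R$ of $[l,l+1]$, with $\tau_l=\infty$ if there is none. Sobolev's inequality on unit intervals gives
\[
\Gamma_{t,i}^2\le C\sum_{l\in\mathbb Z}\mathbf 1_{\{\tau_l\le t\}}\sum_{k=1}^2\int_l^{l+1}|\partial_x^k\partial_{y_i}w(t,x,\X_t)|^2\,\dd x.
\]
At most $CD(1+\max_{i,t}|W^i_t|)$ of the $\tau_l$ are finite, and $D$ is independent of $W$. So \eqref{energy} yields
\begin{equation}\label{total}
\sum_{i=1}^N\|\Gamma_i\|_{\HH}^2\le C\sum_l\PP(\tau_l\le T)\le C\,\E[D]\sqrt{\log N}.
\end{equation}

\emph{Step 3: comparison of the adjoint processes.}
Fix $i$ and write $w_t(z)=w(t,X_{t,i}+z,\X_t)$. The variables $x$ and $y_i$ are now driven by the same Brownian motion. By It\^o's formula and \eqref{w}, the drift of $w_t(z)$ is
\begin{equation}\label{drift}
\big[(w+u_{t,i})\,\partial_xw-\partial_xf+\partial_x\partial_{y_i}w\big](t,X_{t,i}+z,\X_t).
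\end{equation}
Let $q_t=u_{t,i}+w_t(0)=w_t(0)-P_{t,i}$. By \eqref{adj}, \eqref{drift} and (A2),
\[
|q_t|\le\frac CN+\E_t\int_t^T(C|q_r|+\Gamma_{r,i})\,\dd r.
\]
Gronwall's inequality gives $\|q\|_{\HH}\le C(\|\Gamma_i\|_{\HH}+1/N)$.

\emph{Step 4: the regret.}
Let $a\in\HH$, and let $\bar a$ be its truncation to $[-M,M]$. Truncating lowers the control cost by at least $M\E\int|a-\bar a|\dd t$, and it raises the state costs by at most this amount. So we may assume $|a|\le M$. Then $\Delta_t=\int_0^t(a_r-u_{r,i})\dd r$ satisfies $|\Delta_t|\le R$.

By (A2), the change in her state cost $\varphi=f,g$ differs from
\[
\int_0^{\Delta_t}\partial_x\varphi(t,X_{t,i}+z,\X_t)\,\dd z
\]
by at most $C|\Delta_t|/N$. For $\varphi=g$ this integral is $\Psi_T$, where $\Psi_t=\int_0^{\Delta_t}w_t(z)\dd z$. We have $\Psi_0=0$, and by \eqref{drift} the drift of $\Psi$ is
\[
w_t(\Delta_t)\dot\Delta_t+\tfrac12\big(u_{t,i}+w_t(\Delta_t)\big)^2-\tfrac12q_t^2+\int_0^{\Delta_t}(\partial_x\partial_{y_i}w-\partial_xf)(t,X_{t,i}+z,\X_t)\,\dd z.
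\]
The control cost changes at the rate $u_{t,i}\dot\Delta_t+\frac12\dot\Delta_t^2$. Set $\gamma_t=\dot\Delta_t+w_t(\Delta_t)-w_t(0)$ and add all the terms:
\[
V_i(a,u_{-i})-V_i(\uu)\ge\E\int_0^T\Big(\tfrac12(q_t+\gamma_t)^2-\tfrac12q_t^2-\Gamma_{t,i}|\Delta_t|\Big)\dd t-\frac CN\,\E\sup_t|\Delta_t|.
\]
Since $|\dot\Delta|\le|\gamma|+C|\Delta|$, we have $\sup_t|\Delta_t|\le C\int_0^T|\gamma_t|\dd t$. By Step 3, the right-hand side is at least
\[
\tfrac12\|\gamma\|_{\HH}^2-C\big(\|\Gamma_i\|_{\HH}+N^{-1}\big)\|\gamma\|_{\HH}.
\]
Hence $\Reg_i(\uu)\le C(\|\Gamma_i\|_{\HH}^2+N^{-2})$. Together with \eqref{total}, this proves the first claim.

In the symmetric case, uniqueness in Proposition \ref{pde} shows that $\theta$ commutes with permutations and that $w$ is symmetric in $y$. Then $\X$ is exchangeable, and $\|\Gamma_i\|_{\HH}$ does not depend on $i$. The second claim follows from \eqref{total}.\hfill$\Box$

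\paragraph{Concluding remarks.}
In the games studied here, the adjoint BSDEs give a nearly optimal control to all but a few players, as long as the initial states are not too dispersed. One exceptional player can still rule out every exact equilibrium, and no fixed $\alpha>0$ prevents this.

Three questions remain open. First, in Theorem \ref{the1} the value of $\alpha$ is fixed before $N$. We do not know whether equilibria can fail to exist for fixed smooth costs with $\alpha_N\to0$, which is the regime of potential mean field games studied in \cite{GWZ}. Second, our $N$-independent costs are unbounded, and we do not know whether bounded ones suffice. Third, we do not know whether the factor $\sqrt{\log N}$ in Theorem \ref{the2} is needed.

\section{Appendix: Proofs of Technical Lemmas}\label{APP}

\paragraph{Proof of Lemma \ref{l1}.}
For any bounded profile, It\^o's formula shows that $\theta_i(t,\X_t)$ has drift $-\partial_{y_i}F_i+(\uu+\theta)\cdot\nabla\theta_i$. Hence the solution of the Lipschitz equation $\dd\X=-\theta(t,\X)\dd t+\dd W$ gives a stationary profile.

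Conversely, let $\uu$ be stationary and $e_t=P_t-\theta(t,\X_t)$. Then $\uu+\theta=-e$, and $e_{t,i}=-\E_t\int_t^Te_r\cdot\nabla\theta_i\,\dd r$. Gronwall's inequality gives $e=0$, which proves uniqueness.

Finally, let $\uu$ be an NE and $a\in\mathcal A_i$. By Fubini's theorem and \eqref{adj}, the derivative of $V_i$ in the direction $a-u_i$ is $\E\int_0^T(u_{t,i}+P_{t,i})(a_t-u_{t,i})\dd t$. It is non-negative because $\mathcal A_i$ is convex. The choice $a=-P_i$ is admissible by (A3), and it gives $u_i=-P_i$.\hfill$\Box$

\paragraph{Proof of Lemma \ref{l2}.}
(a) Since $\E_t\E_r=\E_{t\wedge r}$, we have $\K[\rho]\E_rh=\rho(r)\E_rh-\int_s^r\rho'(t)\E_th\,\dd t$. Insert this into the definition of $\K[\tilde\rho]h$ and use Fubini's theorem. The result is
\[
\K[\rho]\K[\tilde\rho]h=\rho(T)\tilde\rho(T)h-\int_s^T(\rho\tilde\rho'+\rho'\tilde\rho)(t)\,\E_th\,\dd t.
\]

(b) The operator $\K[\rho]$ is self-adjoint on $L^2$. The function $v(t)=\|\E_th\|_2^2$ is non-decreasing and right-continuous, with $v(T)=\|h\|_2^2$. By (a) and integration by parts,
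\[
\|\K[\rho]h\|_2^2=\E\big[h\,\K[\rho^2]h\big]=\rho(s)^2v(s)+\int_{(s,T]}\rho^2\,\dd v\le\max\rho^2\,\|h\|_2^2.
\]

(c) This follows from Jensen's inequality. In the conditional case, only the operators $\E_t$ with $t\ge\tau$ occur.

(d) We have $\E_t\int_s^Tk\,\dd B=\int_s^tk\,\dd B$, so the identity is It\^o's product rule.\hfill$\Box$

\paragraph{Proof of Lemma \ref{l3}.}
The bracket $\dd\langle Z^j\rangle_t=(1+\frac14\ell_j'(t)^2)\dd t$ is deterministic. For $j\in\{1,3\}$ the interval $\{\chi_j=1\}$ has length $\eta$, and $\ell_j'=0$ on it. By dominated convergence,
\[
\mathrm{Var}(\zeta_j)=\int_s^T\rho_j^2\,\dd\langle Z^j\rangle\to\eta,\qquad v_j:=\int_s^T\rho_j^3\,\dd\langle Z^j\rangle\to\eta.
\]
Take $N$ so large that both variances are at most $2\eta$.

(a) Write $\|\cdot\|_{p}'$ for the conditional $L^p$ norm given $\F_{t_7}$. For $j\in\{1,3\}$ we have $\rho_j=\delta$ on $[s,t_7]$. Hence $\|\zeta_j\|_4'\le(12\eta^2)^{1/4}+O(\delta)$. By H\"older's inequality and Lemma \ref{l2}(c), for $|h|\le1$,
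\[
|\E_{t_7}\J_3\J_1h|\le2(\|\zeta_3\|_4')^2\,\|\J_1h\|_2'\le4(\|\zeta_3\|_4')^2(\|\zeta_1\|_4')^2\le48\eta^2+O(\delta).
\]
Now $\rho_5(T)=\delta$, $\J_3\J_1h=O(1)$, and $-\rho_5'$ is non-negative, supported in $[t_8,t_7]$ and of integral at most $1$. This gives (a).

(b) In the same way,
\[
\|\Lambda h\|_2\le4\eta^{-2}\|\zeta_1\|_{10}^2\|\zeta_3\|_{10}^2\|h\|_{10}.
\]
Both Gaussian norms are at most an absolute constant times $\sqrt\eta$.

(c) All the $\rho_j'$ vanish on $[s,t_8]$, so the first claim follows from Lemma \ref{l2}(c). For the second, let $\hat\zeta_j=\K[\rho_j]\zeta_j=\int_s^T\rho_j^2\,\dd Z^j$. Then $\J_11=\zeta_1\hat\zeta_1$, and
\[
\E_t[\zeta_1\hat\zeta_1]=v_1+O(\delta)\ \ (t\le t_4),\qquad\E_t[\zeta_3\hat\zeta_3]=v_3+O(\delta)\ \ (t\le t_7).
\]
By conditional independence, $\E_t[\zeta_3\J_11]=v_1\E_t\zeta_3+O(\delta)$ for $t\le t_4$. Since $\rho_3=\delta$ on $[t_4,T]$, it follows that $\J_3\J_11=v_1\zeta_3\hat\zeta_3+O(\delta)$. Finally $\rho_5=\delta$ on $[t_7,T]$ and $\rho_5(s)=1$. Therefore $\Lambda1=\eta^{-2}v_1v_3+O(\delta)$, which tends to $1$ in $L^2$.\hfill$\Box$

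\end{document}
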